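\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Ba}{\mathbf{a}}
\newcommand{\Bb}{\mathbf{b}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\Be}{\mathbf{e}}
\newcommand{\Bv}{\mathbf{v}}
\newcommand{\Bx}{\mathbf{x}}
\newcommand{\By}{\mathbf{y}}
\newcommand{\Bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{A Direct Proof that Simple Cycle Reservoirs are Universal}
\author{Claude}
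\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simple cycle reservoir (SCR) is a recurrent network whose units form a ring with one common weight and whose input weights are signs. Li, Fong and Ti\v{n}o proved that complex, twin and multi-cycle versions of this architecture approximate every contractive linear reservoir system with continuous readout, and hence every time-invariant fading memory filter on uniformly bounded inputs. Their proof passes through unitary dilation, perturbation of spectra and quantisation of the input weights. We give a proof that needs none of these. The sign vectors with exactly one negative entry form a basis that the ring permutes cyclically. A linear map prescribed on this basis reproduces the first $N$ terms of any impulse response, and geometric series bound the rest. This yields all of the original universality theorems, over both the real and the complex numbers. It also shows that the cycle weight can be chosen freely, and that the reservoir depends on the target only through its size.
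\end{abstract}

\section{Introduction}

A model that learns from a time series must keep some record of the past. In reservoir computation this record is the state of a fixed dynamical system, and learning is confined to a static readout. Linear dynamics already suffice for universal approximation of fading memory filters, as long as the readout may be a polynomial \citep{BC85,GO18}.

\citet{RT11} proposed a reservoir with almost no design freedom: a ring of equal weights, with input weights that differ only in sign. \citet{LFT24} proved that this simple cycle reservoir (SCR) is universal if the input weights may be $\pm1$ or $\pm i$, or if two or more rings with input weights $\pm1$ run in parallel. Their proof makes three successive approximations. It first replaces the target coupling by a multiple of its Egerv\'ary unitary dilation. It then moves the eigenvalues of that unitary to distinct roots of unity and adds the missing roots. Finally, it approximates the input matrix by a scaled sum of sign matrices, and joins copies of the ring by a coprimality argument. \citet{FLT25} obtained a single real ring by following the same three steps with canonical forms of orthogonal matrices. To our knowledge, these are the only proofs in the literature.

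A separate line of work concerns what a ring remembers. For scalar inputs, \citet{RT11} computed its memory capacity under the assumption that the rotations of the input vector are linearly independent. \citet[Section~4]{VALT22}, again for scalar inputs, wrote the state as the matrix of these rotations applied to a periodically folded input history. Their formula is the closest precursor of our argument. Linear recovery of past inputs from the state also underlies the universality results of \citet{O24} for diagonal recurrences on finite sequences.

Here we show that this view of the ring gives the whole universality theorem in about a page. We exhibit a sign matrix, for any number of input channels, whose rotations form a basis and then repeat with the channels permuted. The approximating system can then be written down at once, with no intermediate reservoirs.

\section{The Setup}

We use the notions of \citet{LFT24}, and treat the fields $\K=\mathbb{C}$ and $\K=\mathbb{R}$ together. A bound $M>0$ is fixed throughout. An \emph{input stream} is a sequence $c=\{\Bc_t\}_{t\in\mathbb{Z}_-}$ in $\K^m$ with $\norm{\Bc_t}\le M$ for all $t\in\mathbb{Z}_-=\{0,-1,-2,\dots\}$.

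\begin{definition}\label{def.lrs}
A \textbf{linear reservoir system} of dimensions $(n,m,d)$ is a triple $R=(W,V,h)$, where $W$ is an $n\times n$ matrix with $\norm{W}<1$, $V$ is an $n\times m$ matrix, and the \textbf{readout} $h:\K^n\to\K^d$ is continuous. Its states are the unique bounded solution of $\Bx_t=W\Bx_{t-1}+V\Bc_t$. Explicitly, its states and outputs are
\[
\Bx_t=\sum_{k\ge0}W^kV\Bc_{t-k},\qquad \By_t=h(\Bx_t).
\]
\end{definition}

\begin{definition}
Two systems are \textbf{$\epsilon$-close} if their outputs satisfy $\norm{\By_t-\By'_t}<\epsilon$ for every input stream and every $t$. A readout $h'$ is \textbf{$h$ with linearly transformed domain} if $h'=h\circ A$ for some, possibly rectangular, matrix $A$ over $\K$.
\end{definition}

\begin{definition}\label{def.scr}
A \textbf{contractive full-cycle permutation} is a matrix $\lambda P$, where $\lambda\in(0,1)$ and $P$ permutes the standard basis in a single cycle. A linear reservoir system $(W,V,h)$ is called:
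\begin{itemize}
\item a \textbf{Simple Cycle Reservoir (SCR)} if $W$ is such a matrix and all entries of $V$ are $\pm1$;
\item a \textbf{$\mathbb{C}$-SCR} if $W$ is such a matrix and all entries of $V$ are $\pm1$ or $\pm i$;
\item a \textbf{Multi-Cycle Reservoir of order $\ell\ge2$} if $W$ is block-diagonal with $\ell$ such blocks, all entries of $V$ are $\pm1$, and the readout acts on a linear combination of the block states.
\end{itemize}
A Multi-Cycle Reservoir is a \textbf{Simple Multi-Cycle Reservoir (SMCR)} if its blocks are identical, and a \textbf{Twin SCR} if $\ell=2$.
\end{definition}

\begin{definition}\label{def.fmp}
A causal time-invariant \textbf{filter} $F$ sends an input stream $c$ to the outputs $F(c)_t=H(\dots,\Bc_{t-1},\Bc_t)$, where $H$ maps input streams to $\K^d$. It has \textbf{fading memory} if $H$ is continuous for the norm $\norm{c}_w=\sup_t w_t\norm{\Bc_t}$, for some positive weights $w_t$ that decrease to $0$ as $t\to-\infty$.\footnote{If $F$ is continuous for weighted norms on both inputs and outputs, then $H(c)=F(c)_0$ is continuous. That form of the definition is therefore covered.}
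\end{definition}

\subsection{Summary of Notation}

Vectors carry the Euclidean norm and matrices the operator norm. The standard basis of $\K^L$ is written $\Be_0,\dots,\Be_{L-1}$, with indices read modulo $L$, and $\one$ is the all-ones vector. The \emph{cyclic shift} of $\K^L$ is the isometry $\Be_i\mapsto\Be_{i+1}$. When $\K=\mathbb{C}$, a polynomial means a polynomial in the real and imaginary parts of the coordinates.\footnote{This is necessary for complex inputs, since holomorphic polynomials cannot approximate complex conjugation uniformly on a disc. For real inputs and outputs, the setting of \citet{GO18}, we take $\K=\mathbb{R}$ and obtain ordinary polynomials.}

\section{Summary of Main Results}

Figure~\ref{fig.flow} shows the argument. For a cycle weight $\lambda\in(0,1)$ and an integer $N\ge3$, we define one ring $(W_N,V_N)$ with $mN$ units. A linear image of its state tracks the state of any linear reservoir system, with an error that decays exponentially in $N$ (Proposition~\ref{prop.state}). Hence SCRs are universal among linear reservoir systems (Theorem~\ref{thm.scr}). For $\K=\mathbb{R}$, this contains the main theorem of \citet{FLT25}.

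The statements for SMCR, $\mathbb{C}$-SCR and Twin SCR, which are Theorems~15, 20 and~21 of \citet{LFT24}, follow immediately (Corollary~\ref{cor.three}). Their Theorem~22, on fading memory filters, is contained in Theorem~\ref{thm.filter}. None of our proofs relies on a result from the reservoir literature.

\begin{figure}[ht]
\[
\boxed{\begin{array}{c}\text{Fading memory}\\ \text{filter}\end{array}}
\xrightarrow{\text{Thm \ref{thm.filter}}}
\boxed{\begin{array}{c}\text{Linear}\\ \text{reservoir}\end{array}}
\xrightarrow{\text{Thm \ref{thm.scr}}}
\boxed{\text{SCR}}
\xrightarrow{\text{Cor \ref{cor.three}}}
\boxed{\begin{array}{c}\mathbb{C}\text{-SCR, SMCR,}\\ \text{Twin SCR}\end{array}}
\]
\caption{Outline of the argument. The first two arrows are approximations and the last is exact.}
\label{fig.flow}
\end{figure}

\section{From Linear Reservoirs to a Single Cycle}\label{sec.cycle}

Fix $\lambda\in(0,1)$ and $N\ge3$, and put $L=mN$. Let $P$ and $S$ be the cyclic shifts of $\K^L$ and $\K^m$, respectively. Let
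\[
\Bb_i=\one-2\Be_i\in\K^L
\]
be the sign vector whose only negative entry is in position $i$. Our reservoir is
\begin{equation}\label{eq.ring}
W_N=\lambda P,\qquad V_N=\begin{bmatrix}\Bb_0&\Bb_N&\cdots&\Bb_{(m-1)N}\end{bmatrix}.
\end{equation}
With any readout it is an SCR, and $\norm{W_N}=\lambda$. We need two facts about it.

\begin{lemma}\label{lem.basis}
\textup{(i)} The $L$ columns of $V_N,PV_N,\dots,P^{N-1}V_N$ form a basis of $\K^L$.
\textup{(ii)} $P^NV_N=V_NS$.
\end{lemma}

\begin{proof}
Since $P\Bb_i=\Bb_{i+1}$, column $j$ of $P^kV_N$ is $\Bb_{jN+k}$, for $0\le j<m$. Taking $k=N$ and using $\Bb_{mN}=\Bb_0$ gives (ii). Taking $0\le k<N$ lists each of $\Bb_0,\dots,\Bb_{L-1}$ exactly once. These $L$ vectors sum to $(L-2)\one$, and $L\ge3$. Their span therefore contains $\one$, and hence every $\Be_i=(\one-\Bb_i)/2$. This gives (i).
\end{proof}

\begin{example}
For $m=2$ and $N=3$, successive shifts of $V_N$ give
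\[
[\Bb_0\ \Bb_3]\ \mapsto\ [\Bb_1\ \Bb_4]\ \mapsto\ [\Bb_2\ \Bb_5]\ \mapsto\ [\Bb_3\ \Bb_0].
\]
The first three matrices contain the whole basis, and the fourth is $V_N$ with its channels exchanged.
\end{example}

Part (i) lets us prescribe the response of the ring at the first $N$ delays. Part (ii) then determines its response at all later delays.

\begin{proposition}\label{prop.state}
Let $R=(W,V,h)$ be a linear reservoir system of dimensions $(n,m,d)$, and put $r=M\norm{V}/(1-\norm{W})$. There is an $n\times L$ matrix $A$ over $\K$ such that, for every input stream and every $t$, the states $\Bx_t$ of $R$ and $\Bx'_t$ of $(W_N,V_N)$ satisfy
\begin{equation}\label{eq.error}
\norm{A\Bx'_t-\Bx_t}\le r\left(\norm{W}^N+\frac{\lambda^N}{1-\lambda^N}\right).
\end{equation}
\end{proposition}

\begin{proof}
A linear map can be prescribed freely on a basis. By Lemma~\ref{lem.basis}(i), and since $\lambda\neq0$, there is thus a matrix $A$ with
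\begin{equation}\label{eq.match}
AW_N^kV_N=W^kV\qquad(0\le k<N).
\end{equation}
By Lemma~\ref{lem.basis}(ii), $W_N^{qN+k}V_N=\lambda^{qN}W_N^kV_NS^q$ for all $q,k\ge0$. Grouping the series for $\Bx'_t$ into blocks of $N$ terms therefore gives
\[
A\Bx'_t=\sum_{q\ge0}\lambda^{qN}\Bz_q,\qquad\text{where}\quad
\Bz_q=\sum_{k=0}^{N-1}W^kVS^q\,\Bc_{t-qN-k}.
\]
Since $S$ is an isometry, $\norm{\Bz_q}\le r$ for all $q$. Also, $\Bx_t-\Bz_0=\sum_{k\ge N}W^kV\Bc_{t-k}$ has norm at most $r\norm{W}^N$. Hence
\[
\norm{A\Bx'_t-\Bx_t}\le\norm{\Bz_0-\Bx_t}+\sum_{q\ge1}\lambda^{qN}\norm{\Bz_q}
\le r\norm{W}^N+\frac{r\lambda^N}{1-\lambda^N}.\qedhere
\]
\end{proof}

\section{Universality of SCR and its Complex, Twin and Multi-Cycle Variants}

It remains to pass from states to outputs. As in \citet{LFT24}, this is done by uniform continuity.

\begin{theorem}\label{thm.scr}
Let $R=(W,V,h)$ be a linear reservoir system, let $\lambda\in(0,1)$ and let $\epsilon>0$. For every sufficiently large $N$ there is a matrix $A$ such that the SCR $(W_N,V_N,h\circ A)$ is $\epsilon$-close to $R$.
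\end{theorem}

\begin{proof}
Let $r$ be as in Proposition~\ref{prop.state}, so that $\norm{\Bx_t}\le r$ for all inputs and all $t$. The readout $h$ is uniformly continuous on the closed ball of radius $r+1$ about the origin. Choose $\delta\in(0,1)$ such that $\norm{h(\Bx)-h(\Bz)}<\epsilon$ whenever $\Bx,\Bz$ lie in this ball and $\norm{\Bx-\Bz}<\delta$. For all large $N$, the right side of \eqref{eq.error} is less than $\delta$. Then $A\Bx'_t$ also lies in the ball, and $\norm{h(A\Bx'_t)-h(\Bx_t)}<\epsilon$.
\end{proof}

\begin{corollary}\label{cor.three}
For every linear reservoir system $R=(W,V,h)$ and every $\epsilon>0$, there are a $\mathbb{C}$-SCR, a Twin SCR, and an SMCR of any given order $\ell\ge2$, each $\epsilon$-close to $R$. In each of these systems $(W',V',h')$, the readout $h'$ is $h$ with linearly transformed domain, and $\norm{W'}$ can be any given $\lambda\in(0,1)$. In particular, if $W\ne0$ we may take $\norm{W'}=\norm{W}$.\footnote{The condition $W\neq0$ is implicit in the original statements, since a contractive full-cycle permutation is never zero.}
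\end{corollary}

\begin{proof}
The SCR of Theorem~\ref{thm.scr} is already a $\mathbb{C}$-SCR. Now drive $\ell$ copies of it with the same input, and use the readout $h\bigl(A(\Bx^{(1)}+\dots+\Bx^{(\ell)})/\ell\bigr)$. All the block states $\Bx^{(j)}$ coincide, so the output is unchanged. The result is an SMCR of order $\ell$ whose coupling has norm $\lambda$. For $\ell=2$ it is a Twin SCR.
\end{proof}

The next two remarks are by-products of the construction and are not used later.

\begin{remark}[Readout and size]
The matrix $A$ is explicit. For $0\le j<m$ and $0\le k<N$, let $\Ba_{jN+k}$ be column $j$ of $\lambda^{-k}W^kV$. Then \eqref{eq.match} says that $A\Bb_i=\Ba_i$, so
\[
A\Be_i=\frac12\Bigl(\frac{\Ba_0+\dots+\Ba_{L-1}}{L-2}-\Ba_i\Bigr).
\]
The symmetric matrix $[\Bb_0\cdots\Bb_{L-1}]=\one\one^\top-2I$ has eigenvalues $L-2$ and $-2$, so its inverse has norm at most $1$. Hence $\norm{A}\le\sqrt N\norm{V}$ when $\lambda\ge\norm{W}$. For smaller $\lambda$, the norm of $A$ may grow exponentially with $N$. If $h$ is Lipschitz on bounded sets, as polynomials are, then \eqref{eq.error} shows that $N=O(\log(1/\epsilon))$ suffices as $\epsilon\to0$, for fixed $R$, $M$ and $\lambda$.
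\end{remark}

\begin{remark}[Other sign patterns]
Proposition~\ref{prop.state} uses nothing about $V_N$ beyond Lemma~\ref{lem.basis}. If $m=1$ and $N$ is an odd prime, that lemma holds with \emph{any} non-constant sign vector $\Bv$ in place of $V_N$. Part (ii) is just $P^N\Bv=\Bv$. For (i), put $f(z)=\sum_{j=0}^{N-1}v_jz^j$. The matrix $[\Bv\ P\Bv\ \cdots\ P^{N-1}\Bv]=f(P)$ has eigenvalues $f(\omega)$, where $\omega^N=1$. The integer $f(1)$ is odd, hence non-zero. Every other $\omega$ has minimal polynomial $1+z+\dots+z^{N-1}$ over $\mathbb{Q}$, so $f(\omega)=0$ would force $\Bv$ to be constant.
\end{remark}

\section{Universality in the Space of Fading Memory Filters}

At this point \citet{LFT24} appeal to the universality of linear reservoirs with polynomial readouts \citep[Corollary~11]{GO18}. To keep the paper self-contained, we instead include the classical delay line argument, which goes back to \citet{BC85}.

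\begin{theorem}\label{thm.filter}
Let $F$ be a causal time-invariant filter with fading memory, let $\lambda\in(0,1)$ and let $\epsilon>0$. For every sufficiently large $N$ there is a polynomial readout $h'$ such that the outputs of the SCR $(W_N,V_N,h')$ satisfy $\norm{F(c)_t-\By'_t}<\epsilon$ for every input stream $c$ and every $t$. The same accuracy is attained by a $\mathbb{C}$-SCR, a Twin SCR and an SMCR, each with a polynomial readout.
\end{theorem}

\begin{proof}
Let $H$ and $w$ be as in Definition~\ref{def.fmp}. By a diagonal argument, every sequence of input streams has a subsequence that converges at each time $t$. This subsequence also converges in $\norm{\cdot}_w$, because the times $t\le-T$ contribute at most $2Mw_{-T}$ to any distance, and $w_{-T}\to0$. So the set of input streams is compact, and $H$ is uniformly continuous.

Replacing $\Bc_t$ by $0$ for all $t\le-T$ moves $c$ by at most $Mw_{-T}$. Hence, for some $T\ge1$, the function $g(\Bz_0,\dots,\Bz_{T-1})=H(\dots,0,0,\Bz_{T-1},\dots,\Bz_0)$ satisfies
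\[
\norm{F(c)_t-g(\Bc_t,\dots,\Bc_{t-T+1})}<\epsilon/3\qquad\text{for all $c$ and $t$}.
\]
The function $g$ is continuous on a product of $T$ closed balls of radius $M$. By the Weierstrass approximation theorem, there is a polynomial map $p$ with $\norm{g-p}<\epsilon/3$ on that product.

Define a linear reservoir system $R=(W,V,h)$ on $(\K^m)^T$ by
\begin{gather*}
W(\Bz_0,\dots,\Bz_{T-1})=\tfrac12(0,\Bz_0,\dots,\Bz_{T-2}),\qquad V\Bz=(\Bz,0,\dots,0),\\
h(\Bz_0,\dots,\Bz_{T-1})=p(\Bz_0,2\Bz_1,\dots,2^{T-1}\Bz_{T-1}).
\end{gather*}
Here $\norm{W}\le\frac12$, and block $k$ of the state $\Bx_t$ is $2^{-k}\Bc_{t-k}$. The output of $R$ is therefore $p(\Bc_t,\dots,\Bc_{t-T+1})$, which is within $2\epsilon/3$ of $F(c)_t$. Now apply Theorem~\ref{thm.scr} and Corollary~\ref{cor.three} to $R$ with tolerance $\epsilon/3$. Each resulting readout is the polynomial $h$ composed with a linear map, and so is a polynomial.
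\end{proof}

\section{Conclusion}

The universality of simple cycle reservoirs follows from two properties of one sign matrix: its first $N$ rotations supply a basis, and the next rotation only permutes its columns. The first property lets the readout match any linear system exactly over $N$ delays, and the second makes the remaining error a geometric series. The dilation, spectral perturbation and quantisation steps of the earlier proofs are all replaced by the linear equations \eqref{eq.match}. Moreover, the cycle weight and the rule for the input signs can be fixed before the target is known. Only the size of the ring and the readout have to be adapted to it.

\end{document}
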